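# A SHORT PROOF OF LOCAL CONVERGENCE OF THE MINE–OHNO–NODA ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Mine, Ohno and Noda that their iteration method for nonlinear programming converges locally. The proof expands the square of the error once, and uses no eigenvalues, integrals or third derivatives. It requires that the functions be twice continuously differentiable and that, at a stationary point of the Lagrangian, the constraint gradients be independent and the Hessian be positive definite on the tangent space. These assumptions are weaker than the original ones, and the whole range $0<\alpha<2$ of the step parameter is retained.

## 1. Introduction

Let $f$ and $h_1,\ldots,h_m$ be real-valued functions on $R^n$. We are concerned with local minima of the problem

$$(1)\qquad \text{Minimize } f(x_1,\ldots,x_n)\quad\text{subject to}\quad h_i(x_1,\ldots,x_n)\le 0\quad(i=1,\ldots,m).$$

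Following Mine, Ohno and Noda [3], we write vectors as rows and use $*$ for transposition. Adjoin $m$ slack variables, so that $x=(x_1,\ldots,x_{n+m})$, and put

$$g_i(x)=h_i(x_1,\ldots,x_n)+x_{n+i}^2,\qquad g=(g_1,\ldots,g_m).$$

With $f$ regarded as a function of $x$, problem (1) takes the form

$$(2)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g(x)=0,$$

whose Lagrangian is

$$(3)\qquad \phi(x,\lambda)=f(x)+\lambda g(x)^*,\qquad \lambda\in R^m.$$

The method of [3] seeks a stationary point of $\phi$. Its local convergence theorem is stated in §2 and proved from first principles in §§3–4. An example is given in §5, and the proof is compared with earlier arguments in §6.

## 2. The Main Theorem

Throughout, $f$ and the $h_i$ are twice continuously differentiable. Write $z=(x,\lambda)$, and let

$$p(z)=(\phi_x,\ \phi_\lambda),\qquad A(z)=\begin{bmatrix}\phi_{xx}&(\partial g/\partial x)^*\\ \partial g/\partial x&0\end{bmatrix}$$

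be the gradient and the Hessian matrix of $\phi$ with respect to $z$. Thus $A$ is symmetric and continuous, and it is the derivative of $p$.

Vectors carry the Euclidean norm. For a matrix $M$, the Euclidean norm $\|M\|$ may be read either as $(\sum M_{ij}^2)^{1/2}$ or as the induced operator norm. The proof covers both readings, since it uses only the continuity of the norm and the inequality $\|wM\|\le\|w\|\,\|M\|$.

**Theorem.** Let $\bar z=(\bar x,\bar\lambda)$, $Q=\phi_{xx}(\bar z)$ and $B=\partial g(\bar x)/\partial x$ satisfy the following conditions:

(a) $p(\bar z)=0$.

(b) $uQu^*>0$ for every $u\ne0$ with $Bu^*=0$.

(c) $\operatorname{rank}B=m$.

Let $0<\alpha<2$. Then there are neighbourhoods $U_0$ of $\bar x$ and $V_0$ of $\bar\lambda$, and a constant $0<K<1$, such that for every $z^{(0)}\in U_0\times V_0$ the iteration

$$(4)\qquad z^{(k+1)}=z^{(k)}-\alpha\|A(z^{(k)})\|^{-2}\,p(z^{(k)})A(z^{(k)})\qquad(k=0,1,\ldots)$$

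is well defined and satisfies $\|z^{(k)}-\bar z\|\le K^k\|z^{(0)}-\bar z\|$. In particular, $z^{(k)}$ converges to $\bar z$.

The main theorem of [3] is the case in which the functions are three times continuously differentiable and $Q$ is positive definite on all of $R^{n+m}$. By the classical second order sufficiency theorem, (a)–(c) make $\bar x$ a strict local minimum of (2) (see Nocedal and Wright [5, Theorem 12.6]). That fact is not used below.

## 3. Preliminaries

Put $\bar A=A(\bar z)$. Conditions (b) and (c) enter only through the next lemma. Both the lemma and its proof are standard (see, for example, [5, Lemma 16.1]).

**Lemma.** Under (b) and (c), the matrix $\bar A$ is nonsingular.

**Proof.** Suppose that $(u,v)\bar A=0$, that is, $uQ+vB=0$ and $Bu^*=0$. Multiplying the first equation on the right by $u^*$ gives $uQu^*=0$, so $u=0$ by (b). Then $vB=0$, so $v=0$ by (c). ∎

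## 4. Proof of the Main Theorem

Since $\bar A\ne0$, the step length $t(z)=\alpha\|A(z)\|^{-2}$ is defined and continuous near $\bar z$. Write $t,p,A$ for the values at $z$. One step of (4) replaces the error $e=z-\bar z$ by $e'=e-tpA$. As $A$ is symmetric and $t\|pA\|^2\le\alpha\|p\|^2$,

$$(5)\qquad \|e'\|^2=\|e\|^2-2t\,eAp^*+t^2\|pA\|^2\ \le\ \|e\|^2-t\,(2eA-\alpha p)\,p^*.$$

As $e\to0$, both $p$ and $eA$ are equal to $e\bar A+o(\|e\|)$. For $p$ this follows from (a) and the definition of the derivative, and for $eA$ from the continuity of $A$. Hence (5) becomes

$$(6)\qquad \|e'\|^2\le\|e\|^2-(2-\alpha)\,t(\bar z)\,\|e\bar A\|^2+o(\|e\|^2).$$

By the lemma, $\|e\|\le\|e\bar A\|\,\|\bar A^{-1}\|$. Therefore

$$\|e'\|^2\le(1-c+o(1))\,\|e\|^2,\qquad\text{where } c=(2-\alpha)\,t(\bar z)\,\|\bar A^{-1}\|^{-2}>0.$$

Fix $K\in(0,1)$ with $K^2>1-c$. Then there is $\delta>0$ such that, whenever $\|e\|<\delta$, the step is defined and $\|e'\|\le K\|e\|$. By induction, a sequence (4) which starts in the ball $\|z-\bar z\|<\delta$ stays there and satisfies $\|z^{(k)}-\bar z\|\le K^k\|z^{(0)}-\bar z\|$. Take for $U_0$ and $V_0$ the open balls of radius $\delta/2$ about $\bar x$ and $\bar\lambda$. ∎

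## 5. Numerical Example

We check the assumptions for the test problem of Rosen and Suzuki [8], on which the method was tried in [3]. Here

$$\begin{aligned}
f&=x_1^2+x_2^2+2x_3^2+x_4^2-5x_1-5x_2-21x_3+7x_4,\\
h_1&=x_1^2+x_2^2+x_3^2+x_4^2+x_1-x_2+x_3-x_4-8,\\
h_2&=x_1^2+2x_2^2+x_3^2+2x_4^2-x_1-x_4-10,\\
h_3&=2x_1^2+x_2^2+x_3^2+2x_1-x_2-x_4-5.
\end{aligned}$$

Substitution shows that (a) holds at $\bar x=(0,1,2,-1,0,\pm1,0)$, $\bar\lambda=(1,0,2)$, and that

$$Q=\operatorname{diag}(12,8,10,4,2,0,4),\qquad
B=\begin{bmatrix}1&1&5&-3&0&0&0\\-1&4&4&-5&0&\pm2&0\\2&1&4&-1&0&0&0\end{bmatrix}.$$

The first and third rows of $B$ are independent, and only the second has a nonzero sixth entry. This gives (c). The form $uQu^*$ is positive unless $u$ is a multiple of the sixth unit vector, and no nonzero such multiple satisfies $Bu^*=0$. This gives (b). Thus, for each $0<\alpha<2$, the iteration (4) converges to $\bar z$ from all sufficiently close initial points.

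Since $Q$ is singular, the theorem as stated in [3] does not apply to this example. The same happens whenever a constraint is inactive: (a) then forces $\bar\lambda_i=0$, and $2\bar\lambda_i$ is a diagonal entry of $Q$.

## 6. Remark

The method (4) comes from Noda's method for sums of squares [6], and the proof in [3] is modelled on Yamamoto [9]. That proof computes the Hessian of $\|p\|^2$, which involves third derivatives of $\phi$, and integrates it along a segment. It then bounds the resulting quadratic form from both sides and passes to a norm estimate by the spectral theory of symmetric matrices. Inequalities (5) and (6) replace all of these steps.

Two general arguments are closer to §4, and one idea is borrowed from each.

The first is Ostrowski's theorem: a fixed point attracts all nearby points if the map is differentiable there and its derivative has spectral radius less than one (Ortega and Rheinboldt [7, 10.1.3]). This is the shortest route to the theorem through published results that we know of. After proving the lemma of §3, one differentiates the iteration map at $\bar z$, locates the eigenvalues of $I-t(\bar z)\bar A^2$, and applies Ostrowski's theorem, whose proof converts the eigenvalue bound into a norm bound. Our absorption of the remainder and our final induction are as in that proof. The two spectral steps are not needed here, because (5) is already a norm bound.

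The second is the analysis of the nonlinear Landweber iteration, of which (4) is a version with variable step length. The expansion of the squared error in (5) is the usual first step of that analysis. Hanke, Neubauer and Scherzer [2] continue from it with a tangential cone condition. De Hoop, Qiu and Scherzer [1, Theorem 3.2] continue with a Lipschitz condition on the derivative and a stability estimate, for a constant step corresponding to $\alpha<1$. To follow either argument, one would first establish a nonlinear inequality for $p$ on a whole ball. In §4 that stage disappears: $p$ and $eA$ have the same linear part, so a lower bound is needed only for the constant matrix $\bar A$.

Thus the individual devices are known, and the simplification lies in combining them so that neither theory is required. Mine, Ohno and Noda later proposed improved methods for the Kuhn–Tucker conditions [4], again for three times continuously differentiable functions. We have not examined the proofs in [4], and our account of [6] and [9] rests on [3].
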